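# Awareness Logic: Exponential Lower Bounds for Reasoning without Implicit Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unawareness logic of Heifetz, Meier and Schipper (HMS) takes explicit knowledge as primitive. It is also the logic of Belardinelli and Rendsvig's Kripke lattice models with equivalence relations, where uncertainty and awareness are separate. We show that using this separation in proofs can shorten them exponentially. For every $\varepsilon>0$, there are single-agent validities with $k$ atoms that have polynomial-size derivations with implicit knowledge, but need $\Omega(2^{(1-\varepsilon)k})$ lines in the HMS calculus. The bound is unconditional, and survives the addition of finitely many sound schematic axioms and rules without side conditions in the HMS language. For one agent, the base $2$ is optimal. For any fixed set of agents, the worst-case number of lines for validities of length $\ell$ is $2^{\Theta(\ell)}$.

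## 1 Introduction

There are two established ways to reason about awareness. Fagin and Halpern [11] start from implicit knowledge and awareness, and obtain explicit knowledge as their conjunction. Modica and Rustichini [21] and HMS [14, 15] start from explicit knowledge and dispense with the implicit notion. On partitional models with propositionally determined awareness, the two approaches validate the same formulas about explicit knowledge [12, 13].

Belardinelli and Rendsvig [6] connect the approaches through a lattice of Kripke models, one for each set of atoms. Their motivation is that uncertainty and unawareness are easier to understand when kept apart, and their final theorem is that the HMS calculus $\Lambda_{HMS}$ is sound and complete for these models when accessibility is an equivalence relation. Later work interprets implicit knowledge on both Kripke lattices and HMS models [7, 8].

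These results suggest that implicit knowledge is a dispensable detour when the conclusion concerns explicit knowledge only. We ask whether the equivalence can be improved so as to preserve the length of proofs. It cannot. The modal rule of $\Lambda_{HMS}$ combines pieces of knowledge only under the hypothesis that the agent is aware of all their atoms. If her awareness is not fixed in advance, one argument may have to be repeated at exponentially many levels of the lattice, while with implicit knowledge it is given once.

We prove three results. The first two concern valid single-agent formulas of modal depth one that have polynomial-size derivations with implicit knowledge.

1. For every $\varepsilon>0$, some such formulas with $k$ atoms and length polynomial in $k$ need $\Omega(2^{(1-\varepsilon)k})$ lines in $\Lambda_{HMS}$ (Theorem 20). The whole restriction lattice has $2^k$ levels.
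2. Some such formulas of length $\ell$ need $2^{\Omega(\ell)}$ lines (Theorem 21).
3. Every single-agent validity has a derivation with $2^k\ell^{O(1)}$ lines, and every validity has one with $2^{O(\ell)}$ lines (Theorem 26).

As in [6], each propositional tautology counts as one line. The lower bounds are not due to the choice of axioms: adding *all* validity-preserving schematic rules in $c$ letters weakens them by a factor of at most $2^c$.

We know of no earlier lower bound on derivation length for a logic of awareness. The closest results are the exponential bounds of Hrubeš [17] for modal logics such as K and S4, extended by Jeřábek [20] to logics of unbounded branching and by Jalali [18] to substructural logics; see [2] for a survey. They rest on monotone circuit lower bounds and have the form $2^{\ell^{\delta}}$ with $\delta<1$. They do not cover S5, the logic of a fully aware agent, whose extended Frege system is equivalent under translation to the classical one [20].

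Our proof uses no circuit lower bounds. It adapts three ideas from the study of resolution: extendible families of partial solutions [3], relativization followed by a random choice of subdomain [10, 4], and encodings in which a few free bits can produce any value [5]. Awareness supplies the relativization, and makes these ideas applicable to Hilbert derivations with arbitrary formulas.

Section 2 fixes the models and calculi. Section 3 defines the hard formulas and derives them with implicit knowledge. Section 4 builds the local models used in Section 5 for the lower bounds. Section 6 gives the upper bounds, and Section 7 concludes.

The set $Ag$ of agents is fixed, finite and non-empty, and the set $At$ of atoms is countably infinite. Asymptotic constants may depend on $Ag$.

## 2 Models and Calculi

This section recalls the semantics and specifies the proof systems to be compared.

### 2.1 Explicit Knowledge

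**Definition 1.** With $p\in At$ and $a\in Ag$, the language $\mathcal L$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_a\varphi .$$
Put $A_a\varphi:=K_a\varphi\vee K_a\neg K_a\varphi$. Write $At(\varphi)$ for the set of atoms of $\varphi$ and $|\varphi|$ for its length, an atom counting as one symbol. For finite $X\subseteq At$, put $\top_X:=\bigwedge_{p\in X}(p\vee\neg p)$. An empty conjunction is $\top$.

**Definition 2.** A **model** $\mathsf M=(W,R,V,\mathcal A)$ is a Kripke model with equivalence relations $R_a$, together with maps $\mathcal A_a:W\to\mathcal P(At)$ that are constant on the $R_a$-cells. Atoms and Boolean connectives are interpreted as usual, and
$$\mathsf M,w\Vdash K_a\varphi\quad\text{iff}\quad At(\varphi)\subseteq\mathcal A_a(w)\text{ and }\mathsf M,w'\Vdash\varphi\text{ whenever }wR_aw'.$$
A formula is **valid** if it holds at every world of every model.

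*Remark 3.* These are the top levels of the Kripke lattice models with equivalence relations of [6]. The awareness maps are recovered by $\pi_a(w_X)=w_{X\cap\mathcal A_a(w)}$, and a formula with atoms in $X$ has the same truth value at $w_X$ as at $w_{At}$. Validity is therefore the same as in [6]. It also coincides with validity over HMS models [13].

**Lemma 4.** *Every substitution instance of a valid formula is valid.*

*Proof.* Given $\mathsf M$ and a substitution $\sigma$, define $\mathsf M'$ on the same worlds and relations. Let $p$ hold where $\sigma p$ holds in $\mathsf M$, and let $\mathcal A'_a(w)=\{p:At(\sigma p)\subseteq\mathcal A_a(w)\}$. By induction, $\mathsf M',w\Vdash\varphi$ iff $\mathsf M,w\Vdash\sigma\varphi$. ∎

**Definition 5** ([15, 6]). The calculus $\Lambda_{HMS}$ has the following axioms and rules.

| Name | Axiom or rule |
|---|---|
| Tautologies | all substitution instances of propositional tautologies |
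| Symmetry | $A_a\neg\varphi\leftrightarrow A_a\varphi$ |
| Conjunction | $A_a(\varphi\wedge\psi)\leftrightarrow A_a\varphi\wedge A_a\psi$ |
| Reflection | $A_a\varphi\leftrightarrow A_aK_b\varphi$ |
| T | $K_a\varphi\to\varphi$ |
| 4 | $K_a\varphi\to K_aK_a\varphi$ |
| Modus Ponens | from $\varphi$ and $\varphi\to\psi$, infer $\psi$ |
| RK | from $\bigwedge_{i=1}^j\varphi_i\to\varphi$, infer $\bigwedge_{i=1}^jK_a\varphi_i\to K_a\varphi$, where $j\ge0$ and $At(\varphi)\subseteq\bigcup_iAt(\varphi_i)$ |

A **derivation** is a sequence of formulas, called **lines**, each of which is an axiom or follows from earlier lines. Lines may be reused.

We prove the lower bounds for a stronger calculus.

**Definition 6.** A **$c$-letter rule** $\Phi_1,\dots,\Phi_j/\Phi_0$, with $j\ge0$, consists of $\mathcal L$-formulas whose atoms are among the letters $z_1,\dots,z_c$. It may be applied under any substitution. It is **sound** if, for every substitution $\sigma$, validity of $\sigma\Phi_1,\dots,\sigma\Phi_j$ implies validity of $\sigma\Phi_0$.

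For $c\geq2$, the calculus $\Lambda^c$ has all tautologies, RK, and all sound $c$-letter rules.

Every line of a $\Lambda^c$ derivation is valid, and every $\Lambda_{HMS}$ derivation is a $\Lambda^2$ derivation. Any extension of $\Lambda_{HMS}$ by finitely many sound schemas and rules without side conditions is contained in some $\Lambda^c$. The rules need only be admissible.

*Remark 7.* The Modica–Rustichini calculus, as presented in [13], consists of tautologies, two-letter rules, and replacement under $K_a$ of provable equivalents with the same atoms. A replacement takes two RK steps and some propositional reasoning. Our lower bounds thus apply to that calculus too, up to a constant factor.

### 2.2 Implicit Knowledge

On the other side of the comparison is the Logic of General Awareness, in its version with S5 knowledge and propositionally determined awareness [11, 12].

**Definition 8.** Extend $\mathcal L$ by operators $L_a$ (implicit knowledge) and $\mathrm{Aw}_a$ (primitive awareness). The calculus $\Lambda_{LGA}$ has a finite Hilbert (Frege) system for propositional logic, the S5 axioms and necessitation for each $L_a$, and the axioms
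$$K_a\varphi\leftrightarrow L_a\varphi\wedge\mathrm{Aw}_a\varphi,\qquad \mathrm{Aw}_a\varphi\to L_a\mathrm{Aw}_a\varphi,\qquad\neg\mathrm{Aw}_a\varphi\to L_a\neg\mathrm{Aw}_a\varphi,$$
$$\mathrm{Aw}_a\top,\qquad\mathrm{Aw}_a(\varphi\wedge\psi)\leftrightarrow\mathrm{Aw}_a\varphi\wedge\mathrm{Aw}_a\psi,\qquad\mathrm{Aw}_a{\circ}\varphi\leftrightarrow\mathrm{Aw}_a\varphi,$$
where $\circ$ is any unary operator. The **size** of a derivation is its total number of symbols.

The comparison favors the HMS side. In $\Lambda^c$, tautologies are axioms and only lines are counted. In $\Lambda_{LGA}$, tautologies must be proved and every symbol is counted.

## 3 From Constraint Systems to Awareness Formulas

The hard formulas say that an agent who knows each of several jointly unsatisfiable constraints to hold unless $r$ must know $r$. The constraints are expressed in whichever atoms she happens to be aware of.

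**Definition 9.** A **constraint system** $\mathcal C$ consists of a set $I$ of $n$ variables, a finite set $D$ of values, a family $E$ of non-empty subsets of $I$ with union $I$, and a set $T_e\subseteq D^e$ for each $e\in E$. Its **arity** is $\rho=\max_{e\in E}|e|$. It is **unsatisfiable** if no $h\in D^I$ has $h|_e\in T_e$ for all $e$.

For $\rho<m\le n$, it is **$m$-consistent** if there are non-empty sets $H_J\subseteq D^J$, for all $J\subseteq I$ with $|J|<m$, such that
$$\{h|_{J'}:h\in H_J\}=H_{J'}\ \text{ for }J'\subseteq J,\qquad H_e\subseteq T_e\ \text{ for }e\in E.$$

The **clauses** of $\mathcal C$ are $\bigvee_{v\in D}y_{i,v}$ for $i\in I$, and $\bigvee_{i\in e}\neg y_{i,h(i)}$ for $e\in E$ and $h\in D^e\setminus T_e$.

Each variable will be encoded by a block of $t$ atoms. For $1\le d\le t$, call $g:\{0,1\}^t\to D$ a **$d$-disperser** if it takes every value in $D$ on every subcube with $d$ free coordinates.

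Fix such a $g$, pairwise disjoint ordered blocks $P_i$ of $t$ atoms for $i\in I$, and a further atom $r$. Put $P=\bigcup_{i\in I}P_i$ and $P_e=\bigcup_{i\in e}P_i$. Identify a set of atoms with the assignment that makes exactly its members true. Each $x\subseteq P$ then encodes an assignment $\bar g(x)\in D^I$, given by $\bar g(x)(i)=g(x\cap P_i)$.

Fix one agent, omit her index, and put $u_p:=K(p\vee\neg p)$. This formula holds exactly when she is aware of $p$.

**Definition 10.** For $e\in E$ and $Z\subseteq P_e$, let $C_{e,Z}$ be a disjunctive normal form over $Z$ that is true under $x$ iff $\bar g(x\cap Z)|_e\in T_e$. Let
$$\gamma_{e,Z}:=\bigwedge_{p\in Z}u_p\wedge\bigwedge_{p\in P_e\setminus Z}\neg u_p ,$$
$$\varphi_{\mathcal C,g}:=\Big(u_r\wedge\bigwedge_{e\in E}\ \bigwedge_{Z\subseteq P_e}\big(\gamma_{e,Z}\to K(r\vee C_{e,Z})\big)\Big)\to Kr .$$

The guard $\gamma_{e,Z}$ says that $Z$ is the part of $P_e$ of which the agent is aware. The formula $C_{e,Z}$ states constraint $e$ with the other atoms read as false. Altogether, $\varphi_{\mathcal C,g}$ has modal depth one and $nt+1$ atoms. Its length is at least $2^{\rho t}$ and at most $O(|E|\,\rho t\,4^{\rho t})$.

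**Proposition 11.** *If $\mathcal C$ is unsatisfiable, then $\varphi_{\mathcal C,g}$ is valid. If its clauses have a propositional Frege refutation of size $s$, then $\varphi_{\mathcal C,g}$ has a $\Lambda_{LGA}$ derivation of size polynomial in $s+|\varphi_{\mathcal C,g}|$.*

*Proof.* *Validity.* Suppose the antecedent holds at $w$, and put $X=\mathcal A(w)\cap P$. Suppose $r$ fails at some $w'$ in the cell of $w$, and let $x$ be the set of atoms of $X$ true at $w'$. Then $w'$ satisfies $C_{e,X\cap P_e}$ for every $e$, so $\bar g(x)$ satisfies $\mathcal C$, a contradiction. As $r\in\mathcal A(w)$, we get $Kr$ at $w$.

*Derivation.* Put $\Theta=\bigwedge_{e,Z}(\gamma_{e,Z}\to r\vee C_{e,Z})$. We first derive $\Theta\to r$ propositionally, treating the $u_p$ as variables.

Replace $y_{i,v}$ by a disjunctive normal form stating that $g$ takes the value $v$ on the truth values of $(p\wedge u_p)_{p\in P_i}$. A clause of the first kind becomes a tautology in $2t$ variables. A clause of the second kind becomes a consequence of $\neg r$ and the conjuncts of $\Theta$ for the relevant $e$, and this implication has at most $2\rho t+1$ variables. Since $2^{\rho t}\le|\varphi_{\mathcal C,g}|$, all these facts have polynomial-size proofs by truth tables. Appending the substituted refutation gives $\Theta\to r$, and hence $L\Theta\to Lr$.

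Next, $L(p\vee\neg p)$ is derivable, so the awareness axioms give $u_p\leftrightarrow\mathrm{Aw}\,p$. This yields $u_p\to Lu_p$ and $\neg u_p\to L\neg u_p$, and therefore $\neg\gamma_{e,Z}\to L\neg\gamma_{e,Z}$. Distinguishing cases on $\gamma_{e,Z}$, we derive
$$\big(\gamma_{e,Z}\to K(r\vee C_{e,Z})\big)\to L\big(\gamma_{e,Z}\to r\vee C_{e,Z}\big).$$
So the antecedent of $\varphi_{\mathcal C,g}$ implies $L\Theta$, and hence $Lr$. It also implies $\mathrm{Aw}\,r$, and thus $Kr$. These steps have polynomial total size. ∎

## 4 Local Models without a Top Level

This section shows that, for suitable awareness sets $X$, the formula $\varphi_{\mathcal C,g}$ appears false as long as one never uses too much of $X$ at once. Fix an unsatisfiable, $m$-consistent system $\mathcal C$ with sets $H_J$, and a $d$-disperser $g$.

### 4.1 State-Spaces for Narrow Vocabularies

Call $X\subseteq P$ **rich** if $|X\cap P_i|\ge d$ for all $i$. Fix a rich $X$ for the rest of the section. For $Y\subseteq P$, write $Y^+=Y\cup\{r\}$.

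**Definition 12.** For $Y\subseteq X$, let
$$J(Y)=\{i\in I:|(X\setminus Y)\cap P_i|<d\}.$$
Call $Y$ a **narrow** subset of $X$ if $|J(Y)|<m$, and a **wide** one otherwise. For narrow $Y$, the **local model** $\mathsf M_Y$ has the set of worlds
$$S_Y=\big\{\{r\}\big\}\cup\big\{x\cap Y: x\subseteq X,\ \bar g(x)|_{J(Y)}\in H_{J(Y)}\big\}.$$
An atom is true at a world iff it belongs to it. Every agent has the universal relation and the awareness set $Y^+$.

Thus $J(Y)$ lists the blocks in which $Y$ almost exhausts $X$. In any other block, the atoms of $X\setminus Y$ can still produce every value. Since $J$ is monotone, subsets of narrow sets are narrow.

**Lemma 13.** *Let $Y'\subseteq Y$ be narrow. Then $w\mapsto w\cap Y'^+$ maps $S_Y$ onto $S_{Y'}$. Consequently, a formula with atoms in $Y'^+$ has the same truth value at $\{r\}$ in $\mathsf M_Y$ and in $\mathsf M_{Y'}$.*

*Proof.* The world $\{r\}$ is mapped to itself. The other worlds are mapped into $S_{Y'}$, because $H_{J(Y)}$ restricts to $H_{J(Y')}$.

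For surjectivity, take $x\subseteq X$ with $\bar g(x)|_{J(Y')}\in H_{J(Y')}$, and extend this partial assignment to some $h\in H_{J(Y)}$. For each $i\in J(Y)\setminus J(Y')$, the set $(X\setminus Y')\cap P_i$ has at least $d$ atoms. Change $x$ on these atoms so that block $i$ encodes $h(i)$. The resulting $x'\subseteq X$ satisfies $\bar g(x')|_{J(Y)}=h$ and $x'\cap Y'=x\cap Y'$. Hence $x'\cap Y$ lies in $S_Y$ and is mapped to $x\cap Y'$.

In both models, the relations are universal and all agents are aware of $Y'^+$. By induction, the surjection preserves and reflects the truth of all formulas over $Y'^+$. ∎

*Remark 14.* With these projections, the $S_Y$ resemble the lower state-spaces of an HMS model. What they lack is a common space above them, whereas a Kripke lattice model is generated from its top level. Compatible local families without a global realization are also familiar from the study of contextuality [1].

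The local models jointly determine a truth assignment for the whole language.

**Definition 15.** Let $\nu:\mathcal L\to\{0,1\}$ be the map that respects $\top$, $\neg$ and $\wedge$ and satisfies

- $\nu(p)=1$ iff $p=r$;
- $\nu(K_b\psi)=1$ iff $\mathsf M_Y,\{r\}\Vdash K_b\psi$ for some narrow $Y$.

In particular, $\nu(K_b\psi)=0$ whenever $\psi$ contains an atom outside $X^+$.

**Lemma 16.** *If $Y$ is narrow and $At(\theta)\cap X\subseteq Y$, then $\nu(\theta)=1$ iff $\mathsf M_Y,\{r\}\Vdash\theta$.*

*Proof.* Atoms and Boolean connectives are immediate, so let $\theta=K_b\psi$. The direction from right to left holds by definition. Conversely, let $\theta$ hold at $\{r\}$ in $\mathsf M_{Y_1}$, with $Y_1$ narrow. Then $At(\theta)\subseteq Y_1^+$, so $At(\theta)\subseteq(Y\cap Y_1)^+$. Lemma 13 transfers its truth first to $\mathsf M_{Y\cap Y_1}$ and then to $\mathsf M_Y$. ∎

**Lemma 17.** $\nu(\varphi_{\mathcal C,g})=0$.

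*Proof.* Let $e\in E$ and $Y=X\cap P_e$. As $X$ is rich, $J(Y)=e$, so $Y$ is narrow. By Lemma 16, we may evaluate $u_r$, $Kr$ and all conjuncts belonging to $e$ at $\{r\}$ in $\mathsf M_Y$.

There $u_r$ is true, and $\gamma_{e,Z}$ is true only for $Z=Y$. Since $H_e\subseteq T_e$, every world other than $\{r\}$ satisfies $C_{e,Y}$. Hence $K(r\vee C_{e,Y})$ is true. As $e$ was arbitrary, $\nu$ makes the antecedent true.

Finally, $J(\emptyset)=\emptyset$ and $H_\emptyset$ is non-empty, so $\emptyset\in S_\emptyset$. By Lemma 13, $r$ fails at some world of $\mathsf M_Y$. Thus $\nu(Kr)=0$. ∎

### 4.2 Derivations over Narrow Vocabularies

We assign **vocabularies** to the steps of a $\Lambda^c$ derivation, independently of $X$.

- A tautology has none.
- An RK step as in Definition 5 has the single vocabulary $P\cap\bigcup_iAt(\varphi_i)$.
- An application of a $c$-letter rule under $\sigma$ has the vocabularies $P\cap\bigcup_{z\in U}At(\sigma z)$, for $U\subseteq\{z_1,\dots,z_c\}$.

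Each step has at most $2^c$ vocabularies.

The next lemma says that $\nu$ is sound for steps whose vocabularies are not wide. The delicate case is a rule that merely preserves validity, since $\nu$ does not satisfy all validities. We handle it by a substitution defined by cases, a standard device in the study of admissible rules. See [19] for their role in the proof complexity of normal modal logics.

**Lemma 18.** *If no vocabulary of any step in a $\Lambda^c$ derivation is a wide subset of $X$, then $\nu$ gives every line the value $1$.*

*Proof.* We use induction along the derivation. Tautologies are immediate.

*RK.* If some $\varphi_i$ contains an atom outside $X^+$, then $\nu(K_a\varphi_i)=0$, so the conclusion has value $1$. Otherwise the vocabulary $Y$ of the step is a subset of $X$, and is therefore narrow. The conclusion is valid and has its atoms in $Y^+$, so Lemma 16 applies.

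*Sound rules.* Suppose $\Phi_1,\dots,\Phi_j/\Phi_0$ is applied under $\sigma$. Call a letter $z$ *inner* if $At(\sigma z)\subseteq X^+$, and *outer* otherwise. The vocabulary $Y$ determined by the inner letters is a subset of $X$, hence narrow. If all letters are inner, Lemma 16 applies to the valid formula $\sigma\Phi_0$.

Otherwise, put $Q=\bigcup_zAt(\sigma z)$, so that $Q\not\subseteq X^+$. Obtain $\sigma'z$ from $\sigma z$ by replacing each atom $p\notin X^+$ with $p\wedge\top_Q$. Then $\sigma'z=\sigma z$ for inner $z$, and $At(\sigma'z)=Q$ for outer $z$. By Lemma 4, $\sigma'\Phi_1,\dots,\sigma'\Phi_j$ are valid.

Let $\Gamma$ be the set of subformulas of $\Phi_0,\dots,\Phi_j$ that contain no outer letter. Define
$$\xi:=\bigwedge_{b\in Ag}\neg K_b\top_Q\ \wedge\bigwedge_{\Psi\in\Gamma,\ \nu(\sigma\Psi)=1}\sigma\Psi\ \wedge\bigwedge_{\Psi\in\Gamma,\ \nu(\sigma\Psi)=0}\neg\sigma\Psi .$$
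By $Q\not\subseteq Y^+$ and Lemma 16, $\xi$ holds at $\{r\}$ in $\mathsf M_Y$. Define a substitution $\tau$ by
$$\tau z=\begin{cases}\sigma z&\text{if $z$ is inner},\\ \xi\vee\sigma'z&\text{if $z$ is outer and }\nu(\sigma z)=1,\\ \neg\xi\wedge\sigma'z&\text{if $z$ is outer and }\nu(\sigma z)=0.\end{cases}$$
We claim that, for every subformula $\Psi$ of the rule and every world $w$ of any model:

(a) if $\xi$ holds at $w$, then $\tau\Psi$ has the truth value $\nu(\sigma\Psi)$ at $w$;

(b) if $\xi$ fails at $w$, then $\tau\Psi$ and $\sigma'\Psi$ have the same truth value at $w$.

We argue by induction on $\Psi$. For $\Psi\in\Gamma$, the three substitutions agree, so (b) is trivial and (a) is built into $\xi$. For an outer letter, both statements follow from the definition of $\tau$. The Boolean steps are immediate.

There remains $\Psi=K_b\Psi'$, where $\Psi'$ contains an outer letter. Then $At(\tau\Psi')=At(\sigma'\Psi')=Q$.

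For (a), $\xi$ gives $Q\not\subseteq\mathcal A_b(w)$, so $\tau\Psi$ is false at $w$. Also $\nu(\sigma\Psi)=0$, since $\sigma\Psi'$ contains an atom outside $X^+$.

For (b), both formulas are false if $Q\not\subseteq\mathcal A_b(w)$. If $Q\subseteq\mathcal A_b(w)$, then $K_b\top_Q$ holds throughout the $R_b$-cell of $w$. Hence $\xi$ fails throughout that cell, and (b) for $\Psi'$ gives (b) for $\Psi$. This proves the claim.

For $i\ge1$, we know that $\nu(\sigma\Phi_i)=1$ and that $\sigma'\Phi_i$ is valid. By (a) and (b), $\tau\Phi_i$ is valid. Soundness of the rule makes $\tau\Phi_0$ valid. Applying (a) at $\{r\}$ in $\mathsf M_Y$ gives $\nu(\sigma\Phi_0)=1$. ∎

## 5 Lower Bounds for the HMS Logic

A derivation of $\varphi_{\mathcal C,g}$ must use a wide subset of every rich $X$. One vocabulary can play that part for only a few sets $X$, which gives the bound.

**Proposition 19.** *Let $\mathcal C$ be an unsatisfiable, $m$-consistent system with $n$ variables. Let $g$ be a $d$-disperser on $t$ bits, and put $B=\sum_{j<d}\binom tj$. Every $\Lambda^c$ derivation of $\varphi_{\mathcal C,g}$ has at least*
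$$2^{-c}\binom nm^{-1}\Big(\frac{2^t}{B}-1\Big)^{m}$$
*lines.*

*Proof.* Choose a rich $X$ uniformly at random. The sets $X\cap P_i$ are independent, and each is uniform among $2^t-B$ possibilities.

Fix $Y\subseteq P$. If $Y$ is a wide subset of $X$, there are $m$ indices $i$ for which $X\cap P_i$ arises from $Y\cap P_i$ by adding fewer than $d$ atoms. For each $i$, at most $B$ sets arise in this way. So the probability that $Y$ is a wide subset of $X$ is at most $\binom nm(B/(2^t-B))^m$.

A derivation with $N$ lines has at most $2^cN$ vocabularies. By Lemmas 17 and 18, for every rich $X$, one of them is a wide subset of $X$. Hence $2^cN\binom nm(B/(2^t-B))^m\ge1$. ∎

We apply the proposition twice. The pigeonhole principle gives a bound in terms of the number of atoms.

**Theorem 20.** *For every $\varepsilon>0$, there is a family of valid single-agent formulas of modal depth one, with unboundedly many atoms, such that a member with $k$ atoms*

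1. *has length polynomial in $k$ and a $\Lambda_{LGA}$ derivation of size polynomial in $k$, the polynomials depending on $\varepsilon$;*
2. *needs at least $2^{(1-\varepsilon)k-c}$ lines in $\Lambda^c$, for every $c\geq2$. In particular, it needs at least $2^{(1-\varepsilon)k-2}$ lines in $\Lambda_{HMS}$.*

*Proof.* We may assume $\varepsilon<1$. Let $\mathcal C$ have $n$ variables and $n-1$ values, and require every two variables to differ. It is unsatisfiable and has arity $2$. It is $n$-consistent: for $|J|<n$, let $H_J$ be the set of injections from $J$ to $D$.

Fix an integer $q\ge2$ with $\eta:=\log_2(3q)/q<\varepsilon$. Put $d=\lceil2\log_2n\rceil$ and $t=qd$. A random $g:\{0,1\}^t\to D$ misses a given value on a given $d$-dimensional subcube with probability
$$\big(1-\tfrac1{n-1}\big)^{2^d}\le\exp(-n).$$
There are at most $3^tn=n^{O(q)}$ pairs of a subcube and a value. So a $d$-disperser $g$ exists for all large $n$.

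The formula $\varphi_{\mathcal C,g}$ has $k=nt+1$ atoms and length $n^{O(q)}$. The clauses of $\mathcal C$ are the pigeonhole clauses for $n$ pigeons and $n-1$ holes. By Buss's theorem [9], they have Frege refutations of size polynomial in $n$. Proposition 11 gives validity and item 1.

For item 2, we have $B\le(3t/d)^d=2^{\eta t}$. For large $n$, it follows that $2^t/B-1\ge2^{(1-\eta)t-1}$. Proposition 19 with $m=n$ gives at least $2^{(1-\eta)nt-n-c}$ lines. Since $\eta<\varepsilon$ and $t\to\infty$, this is at least $2^{(1-\varepsilon)k-c}$ for all large $n$. ∎

Tseitin's parity constraints give a bound in terms of length.

**Theorem 21.** *There are $\delta>0$ and a family of valid single-agent formulas of modal depth one and unbounded length with the following properties. A member of length $\ell$ has a $\Lambda_{LGA}$ derivation of size polynomial in $\ell$, and needs at least $2^{\delta\ell-c}$ lines in $\Lambda^c$, for every $c\ge2$.*

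*Proof.* For some $\kappa\in(0,1]$, there are arbitrarily large simple $3$-regular graphs in which every set $U$ of at most half the vertices has at least $\kappa|U|$ outgoing edges; see [16]. Let $G$ be such a graph, with $n$ edges and $2n/3$ vertices. It is connected.

Take the edges as variables, with values in $\{0,1\}$, and mark one vertex. At each vertex, require the three incident edges to have odd sum if the vertex is marked, and even sum otherwise. Every edge occurs in two constraints, so this system $\mathcal C$ is unsatisfiable.

We show that it is $m$-consistent for $m=\lceil\kappa n/3\rceil$ and large $n$. Let $|J|<m$, so that $|J|<\kappa n/3$. If every component of $G-J$ had at most half the vertices, summing their outgoing edges would give $2|J|\ge2\kappa n/3$. So $G-J$ has a unique component $G_J$ with more than half the vertices. Let $H_J$ consist of the restrictions to $J$ of those total assignments that violate exactly one constraint, located at a vertex of $G_J$.

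The zero assignment violates only the marked vertex, and flipping the edges of a path moves a violation from one end to the other. Hence $H_J$ is non-empty. For $J'\subseteq J$, we have $G_J\subseteq G_{J'}$, so $H_J$ restricts into $H_{J'}$. The restriction is onto, because a violation in $G_{J'}$ can be moved into $G_J$ along a path that avoids $J'$. Finally, if $e$ is the set of edges at a vertex, that vertex is isolated in $G-e$ and lies outside $G_e$. Thus $H_e\subseteq T_e$.

Let $g$ be parity on $t=1+\lceil6/\kappa\rceil$ bits. It is a $1$-disperser, so $B=1$. Proposition 19 gives at least
$$2^{-c}\,2^{-n}\,2^{(t-1)m}\ge2^{n-c}$$
lines. Since $t$ and the arity are constant, $|\varphi_{\mathcal C,g}|=\Theta(n)$.

The clauses of $\mathcal C$ imply the usual Tseitin clauses in the variables $y_{i,1}$, each by a derivation of constant size. On graphs of bounded degree, the Tseitin clauses have polynomial-size Frege refutations, obtained by adding the equations modulo $2$ [23]. Proposition 11 completes the proof. ∎

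## 6 Matching Upper Bounds

This section proves completeness of $\Lambda_{HMS}$ while counting lines. The method is type elimination [22]. Witnesses are described bit by bit inside the calculus, in the spirit of the reductions of modal to classical proof systems in [20].

Fix a valid $\varphi$ of length $\ell$ with $k$ atoms. Only agents occurring in $\varphi$ are considered. Let $\Sigma$ consist of the subformulas of $\varphi$ and of the formulas $u_{a,p}:=K_a(p\vee\neg p)$ for $p\in At(\varphi)$. Then $|\Sigma|=O(\ell)$. For $X\subseteq At(\varphi)$, put $\Sigma_X=\{\psi\in\Sigma:At(\psi)\subseteq X\}$.

**Definition 22.** An **$X$-type** is a map $f:\Sigma_X\to\{0,1\}$ that respects $\top$, $\neg$ and $\wedge$, and such that $f(K_a\psi)=1$ implies $f(\psi)=1$ and $f(u_{a,p})=1$ for all $p\in At(\psi)$. Put $X_a(f)=\{p\in X:f(u_{a,p})=1\}$.

A **demand** of $f$ is a formula $K_a\psi\in\Sigma_{X_a(f)}$ with $f(K_a\psi)=0$. A **witness** for it is an $X_a(f)$-type that sends $\psi$ to $0$ and agrees with $f$ on all formulas $K_a\chi\in\Sigma_{X_a(f)}$.

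Every type is **$0$-good**. A type is **$(j+1)$-good** if each of its demands has a $j$-good witness.

**Lemma 23.** *Let $j=1$ if at most one agent occurs in $\varphi$, and $j=\ell$ otherwise. Every $j$-good $At(\varphi)$-type sends $\varphi$ to $1$.*

*Proof.* Build a tree whose root carries the given type and whose nodes at level $i$ carry $(j-i)$-good types. A node at level $i<j$, with type $f$, opens a cell for every agent $a$ except the agent in whose cell it was created. The cell contains the node and, for each demand $K_a\psi$ of $f$, a new child carrying a $(j-i-1)$-good witness. Its awareness set is $X_a(f)$. All remaining cells are singletons with empty awareness. An atom is true at a node iff the node's type sends it to $1$.

We claim that a node at level $i$ agrees with its type on all formulas of modal depth at most $j-i$ in the domain of that type. The proof is by induction on formulas, and only the case $K_a\psi$ needs an argument. Here $i<j$, so the $a$-cell of the node was opened by the node or by its parent. Let $Y$ be its awareness set.

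If $At(\psi)\not\subseteq Y$, the node is the opener, since the children carry $Y$-types. Then $K_a\psi$ is false both in the model and according to the type.

If $At(\psi)\subseteq Y$, all types in the cell agree on $K_a\psi$. If they send it to $1$, they all send $\psi$ to $1$. If they send it to $0$, one of them sends $\psi$ to $0$. All members of the cell have level at most $i+1$, so the induction hypothesis applies. This proves the claim.

With one agent, the whole tree is a single cell, and the same argument works without a bound on modal depth. In either case the root agrees with its type on the valid formula $\varphi$. ∎

Within a fixed vocabulary, $\Lambda_{HMS}$ can reproduce S5 reasoning at constant cost per line.

**Lemma 24.** *Suppose $\chi$ is obtained in $N$ lines from formulas already derived in $\Lambda_{HMS}$, using tautologies, Modus Ponens, and the S5 axioms and necessitation for $K_a$. Suppose all these lines have their atoms in the finite set $Y$. Then $K_a\top_Y\to\chi$ can be derived in $\Lambda_{HMS}$ with $O(N)$ further lines.*

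*Proof.* Put $\alpha=K_a\top_Y$ and replace each line $\theta$ by $\alpha\to\theta$. Earlier theorems, propositional steps, T and 4 are immediate. The distribution axiom follows by RK from $(\theta\to\theta')\wedge\theta\to\theta'$.

For necessitation, RK turns $\alpha\to\theta$ into $K_a\alpha\to K_a\theta$, since $At(\theta)\subseteq Y=At(\alpha)$. Axiom 4 gives $\alpha\to K_a\alpha$.

For axiom 5, RK gives $\alpha\to K_a\neg(\theta\wedge\neg\theta)$, and hence $\alpha\to A_a\neg(\theta\wedge\neg\theta)$. Symmetry and Conjunction yield $\alpha\to A_a\theta$. The formula $A_a\theta$ is tautologically equivalent to $\neg K_a\theta\to K_a\neg K_a\theta$. ∎

Let $\mathrm{Good}_{j,X}$ be a Boolean combination of the members of $\Sigma_X$ stating that their truth values form a $j$-good $X$-type.

**Lemma 25.** *In $\Lambda_{HMS}$, all formulas $\mathrm{Good}_{0,X}$ can be derived with $O(\ell^2+2^k)$ lines in total.*

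*Suppose all $\mathrm{Good}_{j,X}$ have been derived, and that for each $X$, a Boolean circuit with at most $s$ gates recognizes the $j$-good $X$-types. Then all $\mathrm{Good}_{j+1,X}$ can be derived with $O(2^k\ell(s+\ell))$ further lines.*

*Proof.* For $K_a\psi\in\Sigma$ and $p\in At(\psi)$, we have $K_a\psi\to\psi$ by T and $K_a\psi\to u_{a,p}$ by RK. The conjunction of these $O(\ell^2)$ formulas tautologically implies each $\mathrm{Good}_{0,X}$.

For the second statement, fix $Y\subseteq At(\varphi)$ and $K_a\psi\in\Sigma_Y$. We first reason in S5, writing $\hat K$ for $\neg K_a\neg$. List $\Sigma_Y$ as $\theta_1,\dots,\theta_n$ and define
$$\chi_0=\neg\psi,\qquad\beta_i=\hat K(\chi_{i-1}\wedge\theta_i),\qquad\chi_i=\chi_{i-1}\wedge(\theta_i\leftrightarrow\beta_i).$$
Each $\hat K\chi_{i-1}\to\hat K\chi_i$ is an instance of the fixed S5 theorem
$$\hat Kx\to\hat K\big(x\wedge(y\leftrightarrow\hat K(x\wedge y))\big).$$
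So $\neg K_a\psi\to\hat K\chi_n$ takes $O(\ell)$ lines.

Consider the map that sends $\theta_i$ to the truth value of $\beta_i$. Let $F$ state that this map is a $j$-good $Y$-type, sends $\psi$ to $0$, and sends each $K_a\chi\in\Sigma_Y$ to the truth value of $K_a\chi$. We obtain $F$ by unfolding a circuit with $O(s+\ell)$ gates whose inputs are the $\beta_i$ and the formulas $K_a\chi$. The formula $\mathrm{Good}_{j,Y}\wedge\chi_n\to F$ is a tautology, so we get $\neg K_a\psi\to\hat KF$.

For each input $\zeta$ of the circuit, S5 proves $\zeta\to K_a\zeta$ and $\neg\zeta\to K_a\neg\zeta$ in a constant number of lines. These two properties pass through each gate in a constant number of lines. Hence $\hat KF\to F$ takes $O(s+\ell)$ lines, and so does $\neg K_a\psi\to F$.

All formulas used can be taken over $Y$, and RK gives $\bigwedge_{p\in Y}u_{a,p}\to K_a\top_Y$. By Lemma 24, $\Lambda_{HMS}$ derives
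$$\bigwedge_{p\in Y}u_{a,p}\wedge\neg K_a\psi\to F\tag{$*$}$$
in $O(s+\ell)$ lines.

Derive $(*)$ for all $O(2^k\ell)$ choices of $Y$ and $K_a\psi$, and conjoin the results. For each $X$, this conjunction and $\mathrm{Good}_{0,X}$ tautologically imply $\mathrm{Good}_{j+1,X}$. Indeed, a Boolean valuation satisfying them restricts to an $X$-type $f$. For a demand $K_a\psi$ of $f$, the instance of $(*)$ with $Y=X_a(f)$ says that the values of the $\beta_i$ form a $j$-good witness. This last step takes a constant number of lines for each $X$. ∎

**Theorem 26.** *A valid $\mathcal L$-formula of length $\ell$ with $k$ atoms has a $\Lambda_{HMS}$ derivation with*

1. *$O(2^k\ell^3)$ lines, if at most one agent occurs in it;*
2. *$2^{O(\ell)}$ lines, in general;*
3. *$2^k\ell^{O(1)}$ lines in general, provided that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Proof.* With $j$ as in Lemma 23, $\mathrm{Good}_{j,At(\varphi)}\to\varphi$ is a tautology. It therefore suffices to run $j$ rounds of Lemma 25.

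For item 1, there is one round, and being a type is recognized by circuits with $O(\ell^2)$ gates. For item 2, disjunctive normal forms give $s=2^{O(\ell)}$ in every round. For item 3, the recursion in Definition 22 decides $i$-goodness in polynomial space for $i\le\ell$. The hypothesis then gives $s=\ell^{O(1)}$. ∎

## 7 Concluding Remarks

Implicit knowledge adds no validities to the language of explicit knowledge, but it can shorten their derivations exponentially. For one agent and formulas of polynomial length, Theorems 20 and 26 show that the exponential rate of this saving is exactly the growth rate of the restriction lattice. For any fixed set of agents, Theorems 21 and 26 show that the worst-case number of lines in $\Lambda_{HMS}$ is $2^{\Theta(\ell)}$. The separation of uncertainty from unawareness advocated in [6] thus has a provable advantage in derivations.

Two limits of these results should be noted. First, the calculi $\Lambda^c$ contain no rule with a side condition other than RK, and they do not allow uniform substitution as a single step. We claim no lower bound for calculi with such additions.

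Second, for several agents, the upper bound $2^k\ell^{O(1)}$ is conditional. By Theorem 26, refuting it would prove $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. Whether it holds outright is left open.

## References

1. Abramsky, S., Brandenburger, A.: The sheaf-theoretic structure of non-locality and contextuality. New Journal of Physics 13 (2011)
2. Akbar Tabatabai, A.: Proof complexity and feasible interpolation. arXiv:2505.03002
3. Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. Journal of Computer and System Sciences 74 (2008)
4. Atserias, A., Lauria, M., Nordström, J.: Narrow proofs may be maximally long. ACM Transactions on Computational Logic 17 (2016)
5. Beck, C., Impagliazzo, R.: Strong ETH holds for regular resolution. STOC (2013)
6. Belardinelli, G., Rendsvig, R.K.: Awareness logic: A Kripke-based rendition of the Heifetz-Meier-Schipper model. arXiv:2012.12982
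7. Belardinelli, G., Rendsvig, R.K.: Awareness logic: Kripke lattices as a middle ground between syntactic and semantic models. arXiv:2106.12868
8. Belardinelli, G., Schipper, B.C.: Implicit knowledge in unawareness structures. arXiv:2311.03608
9. Buss, S.R.: Polynomial size proofs of the propositional pigeonhole principle. Journal of Symbolic Logic 52 (1987)
10. Dantchev, S., Riis, S.: On relativisation and complexity gap for resolution-based proof systems. CSL (2003)
11. Fagin, R., Halpern, J.Y.: Belief, awareness, and limited reasoning. Artificial Intelligence 34 (1988)
12. Halpern, J.Y.: Alternative semantics for unawareness. Games and Economic Behavior 37 (2001)
13. Halpern, J.Y., Rêgo, L.C.: Interactive unawareness revisited. Games and Economic Behavior 62 (2008)
14. Heifetz, A., Meier, M., Schipper, B.C.: Interactive unawareness. Journal of Economic Theory 130 (2006)
15. Heifetz, A., Meier, M., Schipper, B.C.: A canonical model for interactive unawareness. Games and Economic Behavior 62 (2008)
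16. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the American Mathematical Society 43 (2006)
17. Hrubeš, P.: Lower bounds for modal logics. Journal of Symbolic Logic 72 (2007)
18. Jalali, R.: Proof complexity of substructural logics. arXiv:2006.09705
19. Jeřábek, E.: Frege systems for extensible modal logics. Annals of Pure and Applied Logic 142 (2006)
20. Jeřábek, E.: Substitution Frege and extended Frege proof systems in non-classical logics. Annals of Pure and Applied Logic 159 (2009)
21. Modica, S., Rustichini, A.: Unawareness and partitional information structures. Games and Economic Behavior 27 (1999)
22. Pratt, V.R.: Models of program logics. FOCS (1979)
23. Urquhart, A.: Hard examples for resolution. Journal of the ACM 34 (1987)
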